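# How To Make the Gradients Small Stochastically, With a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu proved that $\widetilde O(\varepsilon^{-2})$ stochastic gradients suffice to bring the gradient mapping of a convex composite objective below $\varepsilon$. His algorithm SGD3 adds one regularizer after another, and the analysis must control their combined effect.

We give a shorter proof in which each regularizer is discarded after use. A one-line consequence of monotonicity and a telescoping bound for SGD reduce the theorem to a single scalar recursion, with no estimates of objective values. The proof covers the convex and strongly convex cases with an arbitrary proximal term. It also bounds the second moment instead of the first, and has $\log^2$ in place of $\log^3$. In an appendix, the same tools give the original bound for SGD3 itself.

---

# 1 Introduction

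A small objective value and a small gradient are different goals in stochastic convex optimization. Stochastic gradient descent (SGD) reaches the first at the optimal rate, but converting that guarantee into $\|\nabla f(x)\|\le\varepsilon$ costs $T\propto\varepsilon^{-4}$ iterations. The main theorem of Allen-Zhu [1, Theorem 3] lowers this to $T\propto\varepsilon^{-2}\log^3\frac1\varepsilon$, or to $T\propto\varepsilon^{-2}\log^3\frac L\sigma$ when $f$ is $L$-smooth and $\sigma$-strongly convex. In this paper, we derive these rates from three textbook facts about convex functions.

**Motivation.** We see two reasons to look for a shorter argument.

- The theorem is a building block. For instance, both nonconvex algorithms of [1] finish by invoking it.
- At least one logarithmic factor is necessary in the worst case [8]. A short proof makes it easier to see where the others come from.

## 1.1 Review: Prior Proofs

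**Accumulating Regularizers.** Nesterov [13] made gradients small by adding one quadratic to the objective. SGD3 adds logarithmically many, with doubling weights and different centers. Its proof in [1] has four parts:

- an objective-value analysis of restarted, averaged SGD (Theorem 4.1);
- a comparison between the gradient mappings of two objectives, by Fenchel duality (Lemma 5.1);
- a bound on the distances from the last minimizer to all earlier centers (Claim 6.2);
- a recursion for the errors of the stages, followed by a reduction from the convex case to the strongly convex one.

Foster et al. [8] keep this outer scheme and accelerate the inner solver. Lan, Ouyang and Zhang [9] streamline it for exact gradients by merging the centers into a weighted average. Chen and Luo [6], Alacaoglu [2], and Lee and Kim [10] extend it to minimax or monotone problems, the last with a single loop. These arguments control two quantities: how well the iterate tracks the regularized solution, and how much bias the regularizers have built up.

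**Inertia.** Yang, Jiang, Chi, Cutkosky and Xiao [15] recently avoided recursive regularization and obtained the rate $\varepsilon^{-2}\log^2\frac1\varepsilon$ for general nonexpansive maps. Their method has a single loop with two extrapolations per step. Its three parameter sequences are derived from a softplus schedule, whose properties need a separate analysis. Their theorem does not address the strongly convex rate.

## 1.2 Our Results

**New Approach: SGD and recentering.** Write $F=\psi+f$ for the objective. In stage $s$, we run SGD from the current point $\widehat x_s$ on
$$F(x)+\frac{\sigma_s}{2}\|x-\widehat x_s\|^2,\qquad \sigma_s=2^s\sigma,$$
and call the last iterate $\widehat x_{s+1}$. Earlier regularizers are dropped. This is an inexact proximal point method [14] with the doubling weights of [1].

The exact minimizer of stage $s$ comes with a subgradient $v_s$ of $F$. With $N\ge L/\sigma$ steps per stage and variance bound $\mathcal V$, we show that
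$$\mathbb E\|v_{s+1}\|^2\le(1+4^{1-s})\,\mathbb E\|v_s\|^2+\frac{4\mathcal V}{N}.$$
The factors have a bounded product. Once $\sigma_s\ge L$, the norm $\|v_s\|$ controls the gradient mapping $\mathcal G_{F,\eta}(\widehat x_s)$. This gives the following result.

**Theorem 1** (informal). *SGD with recentering finds $x$ with $\mathbb E\|\mathcal G_{F,\eta}(x)\|^2\le\varepsilon^2$ in a number of iterations whose leading term is*
$$O\Big(\frac{\mathcal V\log^2(L/\varepsilon)}{\varepsilon^2}\Big),\quad\text{or}\quad O\Big(\frac{\mathcal V\log^2(L/\sigma)}{\varepsilon^2}\Big)\text{ if $f$ is $\sigma$-strongly convex.}$$

The proof is short because one vector plays both roles from Section 1.1. The vector $v_s$ is the bias caused by the current regularizer, and $\|v_s\|/\sigma_s$ is exactly the distance that SGD must travel in stage $s$.

The recursion also explains the saved logarithm. Over $S$ stages, the errors add in squares and contribute $S\mathcal V/N$. In [1] they add by the triangle inequality and contribute $S^2\mathcal V/N$.

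| proof | what the analysis follows | power of $\log$ |
|---|---|---|
| recursive regularization [1, 8] | objective gaps, and distances to all centers | 3 |
| single-loop regularization [10] | distance to a moving root, and accumulated bias | 3 |
| inertial iteration [15] | two extrapolations under a softplus schedule | 2 |
| recentering (Theorem 1) | the scalar $\mathbb E\Vert v_s\Vert^2$ | 2 |

Table 1: Proofs of the $\widetilde O(\varepsilon^{-2})$ rate. References [10, 15] treat operators more general than gradients, and [8] has a better noiseless term.

Theorem 1 gives every complexity guarantee of [1, Theorem 3], using a simpler algorithm. Since that theorem is phrased for a particular algorithm, we also prove it in that form.

**Theorem 2** (informal). *The unmodified SGD3 satisfies the $\log^3$ bounds of [1, Theorem 3].*

Neither proof uses any result of [1].

## 1.3 Roadmap

Sections 2 and 3 fix the notation and the problem. Section 4 proves the bound we need for SGD, Section 5 proves the key lemma, and Section 6 combines them into Theorem 1. Appendix A records the origins of the ingredients. Appendix B proves Theorem 2 and is not needed for Theorem 1.

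# 2 Preliminaries

All norms are Euclidean. In complexity bounds, $\log z$ means $\max\{1,\log_2z\}$. A function $h$ is *$M$-smooth* if $\nabla h$ is $M$-Lipschitz, and *$\mu$-strongly convex* if $h-\frac\mu2\|\cdot\|^2$ is convex. For a proper closed convex $\psi$ and $\alpha>0$, let
$$\operatorname{prox}_{\alpha\psi}(x)=\arg\min_y\Big\{\psi(y)+\frac1{2\alpha}\|y-x\|^2\Big\}.$$

**Definition 2.1.** *The **gradient mapping** of $F=\psi+f$ with parameter $\eta>0$ is*
$$\mathcal G_{F,\eta}(x)=\frac{x-x^+}{\eta},\qquad\text{where}\quad x^+=\operatorname{prox}_{\eta\psi}\big(x-\eta\nabla f(x)\big).$$
*It equals $\nabla f(x)$ when $\psi\equiv0$.*

We use the following standard facts (see the textbooks [4, 12]).

**Fact 2.2.** *Let $H=\psi+h$, where $\psi$ is proper closed convex, and $h$ is $M$-smooth and $\mu$-strongly convex with $\mu\ge0$.*

(a) *The subdifferential $\partial H=\partial\psi+\nabla h$ is monotone: $\langle v-w,y-u\rangle\ge0$ whenever $v\in\partial H(y)$ and $w\in\partial H(u)$.*

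(b) *The map $\operatorname{prox}_{\alpha\psi}$ is $1$-Lipschitz. If $w\in\partial H(u)$, then $u=\operatorname{prox}_{\alpha\psi}(u-\alpha\nabla h(u)+\alpha w)$.*

(c) *For $0<\alpha\le1/M$, the map $x\mapsto x-\alpha\nabla h(x)$ is $(1-\alpha\mu)$-Lipschitz.*

For (c), recall that a differentiable convex $\varphi$ is $\ell$-smooth whenever $\frac\ell2\|\cdot\|^2-\varphi$ is convex [12, Theorem 2.1.5]. Take $\varphi=\frac12\|\cdot\|^2-\alpha h$ and $\ell=1-\alpha\mu$.

# 3 Problem Formalization

We work in the setting of [1]:
$$\min_{x\in\mathbb R^d}\big\{F(x)=\psi(x)+f(x)\big\},\qquad f(x)=\mathbb E_i[f_i(x)],\tag{3.1}$$
where

1. $\psi$ is proper closed convex;
2. $f$ is convex and $L$-smooth;
3. $\mathbb E_i[\nabla f_i(x)]=\nabla f(x)$ and $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\mathcal V$ for every $x\in\operatorname{dom}\psi$.

The individual functions $f_i$ need not be convex or smooth. The *gradient complexity* of an algorithm counts its evaluations of $\nabla f_i$.

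We fix a minimizer $x^*$ of $F$ and a starting vector $x_0\in\operatorname{dom}\psi$, and write $R=\|x_0-x^*\|$. (Closedness of $\psi$ and the condition on $x_0$ are implicit in [1], which takes proximal steps and uses the variance bound at $x_0$.)

# 4 Review: SGD with Distance Convergence

In this section $H=\psi+h$, where $h=f+q$ and $q$ is a known convex quadratic, possibly zero. We assume that $h$ is $\mu$-strongly convex with $\mu>0$, and let $y$ be the minimizer of $H$. An *SGD step on $H$ with rate $\alpha$* draws a fresh index $i$ and moves $z\in\operatorname{dom}\psi$ to
$$z'=\operatorname{prox}_{\alpha\psi}\big(z-\alpha\nabla f_i(z)-\alpha\nabla q(z)\big)\in\operatorname{dom}\psi.$$
If $h$ is $\frac1\alpha$-smooth, then, writing $\xi=\nabla f_i(z)-\nabla f(z)$,
$$\mathbb E\|z'-y\|^2\overset{①}{\le}\mathbb E\big\|(z-\alpha\nabla h(z))-(y-\alpha\nabla h(y))-\alpha\xi\big\|^2\overset{②}{\le}(1-\alpha\mu)^2\|z-y\|^2+\alpha^2\mathcal V.\tag{4.1}$$
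Here ① is Fact 2.2(b) with $0\in\partial H(y)$, and ② uses Fact 2.2(c), $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\mathcal V$.

---
**Algorithm 1** $\mathtt{SGD}(H,z_0,\mu,N)$

1: **for** $t=1$ **to** $N$ **do** obtain $z_t$ from $z_{t-1}$ by an SGD step on $H$ with rate $\frac1{L+\mu t}$;

2: **return** $z_N$.

---

**Lemma 4.1.** *If $h$ is $\mu$-strongly convex and $(L+\mu)$-smooth, then $z_N=\mathtt{SGD}(H,z_0,\mu,N)$ satisfies*
$$\mu^2\,\mathbb E\|z_N-y\|^2\le\frac{L^2}{N^2}\|z_0-y\|^2+\frac{\mathcal V}{N}.$$

*Proof.* Dividing (4.1) by $\alpha^2=(L+\mu t)^{-2}$ gives
$$(L+\mu t)^2\,\mathbb E\|z_t-y\|^2\le(L+\mu(t-1))^2\,\mathbb E\|z_{t-1}-y\|^2+\mathcal V.$$
This telescopes to $(L+\mu N)^2\,\mathbb E\|z_N-y\|^2\le L^2\|z_0-y\|^2+N\mathcal V$. Now divide by $N^2$. $\square$

# 5 An Auxiliary Lemma on Recentering

Suppose $x$ is close to a point at which $F$ has a small subgradient. The next lemma shows that regularizing around $x$ produces another small subgradient, and that the gradient mapping at $x$ is small. The coefficient of $\|w\|^2$ in part (a) is exactly $1$, which allows us to apply it repeatedly.

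**Lemma 5.1.** *Let $w\in\partial F(u)$ and $x\in\mathbb R^d$.*

(a) *For $\lambda>0$, let $y$ minimize $F+\frac\lambda2\|\cdot-x\|^2$, so that $v=\lambda(x-y)\in\partial F(y)$. Then*
$$\|v\|^2\le\|w\|^2+\lambda^2\|x-u\|^2.$$

(b) *For $\eta\in(0,\frac1L]$, we have $\|\mathcal G_{F,\eta}(x)\|\le\|w\|+\frac2\eta\|x-u\|$.*

*Proof.* (a) Let $p=\lambda(y-u)$. Then $\lambda(x-u)=v+p$, and $\langle v-w,p\rangle\ge0$ by Fact 2.2(a). Therefore
$$\|w\|^2+\|v+p\|^2=\|v\|^2+\|w+p\|^2+2\langle v-w,p\rangle\ge\|v\|^2.$$

(b) By Fact 2.2(b), $u=\operatorname{prox}_{\eta\psi}(u-\eta\nabla f(u)+\eta w)$. Both the proximal map and the gradient step are $1$-Lipschitz, so $\|x^+-u\|\le\|x-u\|+\eta\|w\|$. Hence $\|x-x^+\|\le2\|x-u\|+\eta\|w\|$. $\square$

# 6 Our Approach: SGD and Recentering

Algorithm 2 is the method of Section 1.2. When $f$ is strongly convex, we precede it with a warm start by SGD on $F$, which gives Algorithm 3.

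---
**Algorithm 2** $\mathtt{Recenter}(F,x_0,\sigma,N)$

1: $\widehat x_0\leftarrow x_0$; $\ S\leftarrow\lceil\log_2\frac L\sigma\rceil$; $\ \sigma_s\leftarrow2^s\sigma$ for $s=0,\dots,S$;

2: **for** $s=0$ **to** $S-1$ **do** $\ \widehat x_{s+1}\leftarrow\mathtt{SGD}\big(F+\frac{\sigma_s}2\|\cdot-\widehat x_s\|^2,\ \widehat x_s,\ \sigma_s,\ N\big)$;

3: **return** $\overline x=\widehat x_S$.

---
**Algorithm 3** $\mathtt{Recenter}^{\mathsf{sc}}(F,x_0,\sigma,N)$ $\qquad\diamond$ *$f$ is $\sigma$-strongly convex*

1: obtain $z$ from $x_0$ by $N$ SGD steps on $F$ with rate $\frac1L$;

2: $z'\leftarrow\mathtt{SGD}(F,z,\sigma,N)$;

3: **return** $\overline x=\mathtt{Recenter}(F,z',\sigma,N)$.

---

> **Theorem 1.** *Consider Problem (3.1), and let $\eta=\frac CL$ for a constant $C\in(0,1]$. Let $\sigma\in(0,L]$, $T\ge\frac L\sigma\log\frac L\sigma$ and $N=\lceil T/\log\frac L\sigma\rceil$. Both algorithms have gradient complexity at most $8T$, and the following hold.*
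>
> (a) *If $f$ is $\sigma$-strongly convex, then $\overline x=\mathtt{Recenter}^{\mathsf{sc}}(F,x_0,\sigma,N)$ satisfies*
> $$\mathbb E\|\mathcal G_{F,\eta}(\overline x)\|^2\le O\Big(\frac{\mathcal V\log^2\frac L\sigma}{T}+\Big(1-\frac\sigma L\Big)^{2T/\log(L/\sigma)}\sigma^2R^2\Big).$$
>
> (b) *Without strong convexity, $\overline x=\mathtt{Recenter}(F,x_0,\sigma,N)$ satisfies*
> $$\mathbb E\|\mathcal G_{F,\eta}(\overline x)\|^2\le O\Big(\frac{\mathcal V\log^2\frac L\sigma}{T}+\sigma^2R^2\Big).$$
> *For a suitable $\sigma$, this gives $\mathbb E\|\mathcal G_{F,\eta}(\overline x)\|^2\le\varepsilon^2$ with gradient complexity*
> $$O\Big(\frac{\mathcal V}{\varepsilon^2}\log^2\frac{LR}\varepsilon+\frac{LR}\varepsilon\log\frac{LR}\varepsilon\Big).$$

*Remark* 6.1. Taking square roots and applying Jensen's inequality gives the bounds of [1, Theorem 3], with $\log\frac L\sigma$ in place of $\log^{3/2}\frac L\sigma$. The factor $8$ is immaterial. Under the input condition $T\ge\Omega(\frac L\sigma\log\frac L\sigma)$ of [1, Algorithm 3], we may run our algorithms with $T/8$. The same condition lets us absorb the constant in front of the exponential term into its exponent, as is done in [1].

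## 6.1 Proof of Theorem 1

Our choice of $N$ ensures $N\ge L/\sigma$. The gradient complexity is at most $(S+2)N\le8T$, because $S+2\le4\log\frac L\sigma$ and $N\le2T/\log\frac L\sigma$.

*Proof of Theorem 1(b).* For $s=0,\dots,S$, define
$$y_s=\arg\min_y\Big\{F(y)+\frac{\sigma_s}2\|y-\widehat x_s\|^2\Big\}\qquad\text{and}\qquad v_s=\sigma_s(\widehat x_s-y_s)\in\partial F(y_s).$$
Lemma 5.1(a) with $(u,w)=(x^*,0)$ gives $\|v_0\|\le\sigma\|x_0-x^*\|$. For $s<S$, conditioning on the history before stage $s$, we have
$$
\begin{aligned}
\mathbb E\|v_{s+1}\|^2&\overset{①}{\le}\|v_s\|^2+4\sigma_s^2\,\mathbb E\|\widehat x_{s+1}-y_s\|^2\\
&\overset{②}{\le}\|v_s\|^2+\frac{4L^2}{N^2}\|\widehat x_s-y_s\|^2+\frac{4\mathcal V}N
\ \overset{③}{\le}\ (1+4^{1-s})\|v_s\|^2+\frac{4\mathcal V}N.
\end{aligned}
$$
Here ① is Lemma 5.1(a) with $(u,w)=(y_s,v_s)$, $x=\widehat x_{s+1}$ and $\lambda=2\sigma_s$; ② is Lemma 4.1 with $\mu=\sigma_s$; and ③ uses $L/N\le\sigma=2^{-s}\sigma_s$.

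Since $\prod_{s\ge0}(1+4^{1-s})\le5\cdot2\cdot e^{1/3}<14$, taking full expectations and unrolling yields
$$\mathbb E\|v_S\|^2\le14\Big(\sigma^2\|x_0-x^*\|^2+\frac{4S\mathcal V}N\Big).$$
Lemma 5.1(b) with $(u,w)=(y_S,v_S)$ gives $\|\mathcal G_{F,\eta}(\widehat x_S)\|\le(1+\frac2{\eta\sigma_S})\|v_S\|$. As $\sigma_S\ge L$, we conclude that
$$\mathbb E\|\mathcal G_{F,\eta}(\overline x)\|^2\le14\Big(1+\frac2C\Big)^2\Big(\sigma^2\|x_0-x^*\|^2+\frac{4S\mathcal V}N\Big).\tag{6.1}$$
This is the stated bound, because $S/N=O(\log^2\frac L\sigma/T)$.

To reach accuracy $\varepsilon$, take $\sigma=\min\{L,c\varepsilon/R\}$ for a small constant $c>0$, and $N=\Theta(L/\sigma+S\mathcal V/\varepsilon^2)$. If $\sigma=L$, then $S=0$ and no gradients are used. Otherwise the cost $SN$ has the claimed order. $\square$

*Proof of Theorem 1(a).* Applying (4.1) $N$ times with $\alpha=1/L$ gives
$$\mathbb E\|z-x^*\|^2\le\Big(1-\frac\sigma L\Big)^{2N}R^2+\frac{N\mathcal V}{L^2}.$$
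Lemma 4.1 and $L/N\le\sigma$ then give
$$\sigma^2\,\mathbb E\|z'-x^*\|^2\le\Big(1-\frac\sigma L\Big)^{2N}\sigma^2R^2+\frac{2\mathcal V}N.$$
Apply (6.1) with starting vector $z'$, and take the expectation over $z'$. $\square$

# Appendix

# A Other Related Work

**Proximal Points.** The outer loop is the classical proximal point method, whose inexact form was studied by Rockafellar [14]. Doubling the weight while giving every stage the same budget is Allen-Zhu's idea [1]. The vector $v_s$ is the gradient at $\widehat x_s$ of a Moreau envelope of $F$. Davis and Drusvyatskiy [7] used such gradients as the stationarity measure when adapting recursive regularization to nonsmooth problems.

**The Auxiliary Lemma.** Lemma 5.1(a) is a proximal-step counterpart of the regularizing estimate for convex gradient flows. That estimate goes back to Brezis [5], and appears in squared form in Ambrosio, Gigli and Savaré [3, Chapter 4]. It suggested our argument, and we claim no novelty for the inequality itself. Our contribution is to iterate it across scales, which makes accumulating regularizers unnecessary. Bounds like Lemma 5.1(b) are standard; compare [9, Proposition 3.1].

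**SGD.** Distance bounds for SGD with rates of order $\frac1{\mu t}$ are classical (see [11]). Lemma 4.1 is a version in which the recursion telescopes exactly.

**Sharper Rates.** In the convex case, the $\log^2$ rate with a second-moment guarantee was obtained earlier, by a different method, in [15]. We do not recover the accelerated noiseless term of [8], and one logarithmic factor still separates Theorem 1 from the lower bound proved there.

# B The Original Algorithm SGD3

We first recall the algorithms of [1], treating iteration counts as integers as is done there.

- A *round* with parameters $(\alpha,m)$ takes $m$ SGD steps with rate $\alpha$ and returns the average of the new iterates.
- $\mathtt{SGD}^{\mathsf{sc}}(H,z_0,\mu,M,N)$ runs $J=\lfloor\frac{\mu N}{8M}\rfloor$ consecutive rounds with parameters $(\frac1{2M},\frac{4M}\mu)$. It then runs one round with parameters $(\frac1{2^kM},\frac{2^{k+2}M}\mu)$ for each $k=1,\dots,\lfloor\log_2\frac{\mu N}{16M}\rfloor$.
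- $\mathtt{SGD3}^{\mathsf{sc}}(F,x_0,\sigma,L,T)$ sets $S=\lfloor\log_2\frac L\sigma\rfloor$, $N=T/S$, $\sigma_s=2^s\sigma$, $F^{(0)}=F$ and $\widehat x_0=x_0$. For $s=1,\dots,S$ it computes
$$\widehat x_s=\mathtt{SGD}^{\mathsf{sc}}(F^{(s-1)},\widehat x_{s-1},\sigma_{s-1},3L,N),\qquad F^{(s)}=F^{(s-1)}+\frac{\sigma_s}2\|\cdot-\widehat x_s\|^2,$$
and it returns $\overline x=\widehat x_S$. The loop is nonempty only if $L\ge2\sigma$, which we assume, enlarging $L$ if necessary.
- $\mathtt{SGD3}(F,x_0,\sigma,L,T)$ does the same with $F^{(0)}=F+\frac\sigma2\|\cdot-x_0\|^2$, and with $L+\sigma$ in place of $L$.

> **Theorem 2** ([1, Theorem 3]). *Let $\eta=\frac CL$ for a constant $C\in(0,1]$, let $\sigma\in(0,L]$, and let $T\ge\Omega(\frac L\sigma\log\frac L\sigma)$, as these algorithms require. Put*
> $$\Delta=\frac{\sqrt{\mathcal V}\log^{3/2}\frac L\sigma}{\sqrt T}+\Big(1-\frac\sigma L\Big)^{\Omega(T/\log(L/\sigma))}\sigma R.$$
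>
> (a) *If $f$ is $\sigma$-strongly convex, the output of $\mathtt{SGD3}^{\mathsf{sc}}$ satisfies $\mathbb E\|\mathcal G_{F,\eta}(\overline x)\|\le O(\Delta)$.*
>
> (b) *The output of $\mathtt{SGD3}$ satisfies $\mathbb E\|\mathcal G_{F,\eta}(\overline x)\|\le O(\sigma R+\Delta)$.*

Choosing $\sigma$ as in Section 6.1 turns (b) into the $\varepsilon$-complexity bound of [1].

*Proof.* Write $L'=L$ in case (a) and $L'=L+\sigma$ in case (b). By the assumption on $T$, we may take $N\ge96L'/\sigma$.

**Inner solver.** We use the notation of Section 4, with $h$ being $M$-smooth and $\mu N\ge32M$. Iterating (4.1) at a fixed rate gives
$$\mathbb E\|z_t-y\|^2\le e^{-2\alpha\mu t}\|z_0-y\|^2+\frac{\alpha\mathcal V}\mu.$$
We average over $t$, using convexity of the squared norm and $\sum_{t\ge1}e^{-2\alpha\mu t}\le\frac1{2\alpha\mu}$. Every round has $\alpha\mu m\ge2$, so it turns a mean squared distance $D$ into at most $D/4+\alpha\mathcal V/\mu$.

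The rate at most halves between rounds. By induction, the mean squared distance after round $j$, of rate $\alpha_j$, is at most $4^{-j}\|z_0-y\|^2+2\alpha_j\mathcal V/\mu$. The last rate is at most $\frac{32}{\mu N}$. Hence the output $\overline z$ of $\mathtt{SGD}^{\mathsf{sc}}$ satisfies
$$\mathbb E\|\overline z-y\|\le2^{-J}\|z_0-y\|+\frac8\mu\sqrt{\frac{\mathcal V}N}.\tag{B.1}$$
This applies in every stage, because the smooth part of $F^{(s-1)}$ is $\sigma_{s-1}$-strongly convex and $3L'$-smooth. In each stage, $2^{-J}\le\theta$, where $\theta=2^{-\lfloor\sigma N/(24L')\rfloor}\le\frac1{16}$.

**Outer loop.** Write $F^{(s)}=F+q_s$. The quadratic $q_s$ has Hessian $\Lambda_s\mathbf I$, with $\Lambda_s\ge\sigma_s$ for $s\ge1$. Let $y_s$ minimize $F^{(s)}$, and let $v_s=-\nabla q_s(y_s)\in\partial F(y_s)$.

In case (a), $y_0=x^*$ and $v_0=0$. In case (b), Lemma 5.1(a) gives $\|v_0\|=\sigma\|x_0-y_0\|\le\sigma R$. So $\|x_0-y_0\|\le R$ in both cases.

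For $s\ge1$, the definition of $q_s$ gives
$$(v_s-v_{s-1})+\Lambda_s(y_s-y_{s-1})=\sigma_s(\widehat x_s-y_{s-1}).$$
By Fact 2.2(a), the two summands on the left have a nonnegative inner product. Thus each has norm at most $r_s=\sigma_s\|\widehat x_s-y_{s-1}\|$, and therefore
$$\|v_s\|\le\|v_{s-1}\|+r_s\qquad\text{and}\qquad\sigma_s\|\widehat x_s-y_s\|\le2r_s.\tag{B.2}$$
By (B.1) and (B.2),
$$\mathbb Er_1\le2\theta\sigma R+16\sqrt{\mathcal V/N},\qquad\mathbb Er_s\le4\theta\,\mathbb Er_{s-1}+16\sqrt{\mathcal V/N}\quad(s\ge2).$$
Summing and using $4\theta\le\frac14$, we obtain $\sum_{s=1}^S\mathbb Er_s\le O\big(\theta\sigma R+S\sqrt{\mathcal V/N}\big)$.

Finally, apply Lemma 5.1(b) with $(u,w)=(y_{S-1},v_{S-1})$. Since $\sigma_S\ge L/2$, (B.2) gives
$$\mathbb E\|\mathcal G_{F,\eta}(\widehat x_S)\|\le\|v_0\|+\frac4C\sum_{s=1}^S\mathbb Er_s\le\|v_0\|+O\Big(\theta\sigma R+\frac{S^{3/2}\sqrt{\mathcal V}}{\sqrt T}\Big).$$
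In case (a), $v_0=0$, and $\theta\le(1-\frac\sigma L)^{\Omega(N)}$ because $L\ge2\sigma$. In case (b), $\|v_0\|\le\sigma R$ and $\theta\le1$. $\square$
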